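# When Are Logarithmic Regret and Logarithmic Policy Switches Compatible? An Answer for Every Model Class

Claude

*Autonomous unpublished manuscript*

## Abstract

We study episodic reinforcement learning (RL) over $K$ episodes with an arbitrary model class of covering number $N$. We assume no bound on the eluder dimension or on any other structural parameter. We show that **every** algorithm can be converted into one that switches its randomized policy $O(\log NK)$ times and preserves the regret of the original **on each instance**. The loss is a factor $O(\log NK\cdot\log K)$ after adding $\min\{\sqrt K,1/\Delta\}$, where $\Delta$ is the gap between the best and second-best actions of the instance. We also give a complexity measure that characterizes minimax regret to the same accuracy. It provides a necessary and sufficient condition for polylogarithmic regret. Finally, we prove that the number of switches, the factor $\log N$ and the term $\sqrt K$ are each nearly optimal. In particular, if optimal actions may tie, there is a class with constant minimum gap and constant optimal regret on which every algorithm with at most $\sqrt K$ switches has regret $\tilde\Omega(K^{1/4})$.

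## 1 Introduction

An RL algorithm is usually judged by its regret. In applications, each change of the deployed policy also has a cost, since the new policy must be computed, tested and released. One therefore wants small regret and few policy switches. One also wants the regret to reflect the instance at hand, because on benign instances it can be logarithmic rather than of order $\sqrt K$.

Velegkas, Yang and Karbasi (2022) showed that these goals can be met together for classes of bounded eluder dimension. Like most results on switching cost, theirs analyzes a particular algorithm under a sufficient condition. It does not tell us whether the compatibility is due to that condition. Nor does it tell us which classes allow logarithmic regret at all. We ask:

*For which model classes is logarithmic regret possible, and does attaining it ever require frequent policy switches?*

We answer both parts up to factors logarithmic in the covering number and in $K$.

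Our main result, Theorem 3.1, is a black-box reduction. Given any algorithm with expected regret $R_M(K)$ on model $M$, it produces an algorithm with $O(\log NK)$ switches whose regret on every $M$ is, with high probability,

$$O\Big(\log (NK)\,\log K\,\big(R_M(K)+\min\{\sqrt K,1/\Delta_M\}\big)\Big).$$

Here $\Delta_M$ is the gap between the best and second-best actions. The reduction knows neither $R_M$ nor $\Delta_M$.

Theorem 3.2 identifies the minimax regret with a quantity we call the *halving price*. Informally, this is the regret one must pay per unit of information to make a policy twice as close to optimal.

Theorem 3.3 shows that the overheads are essentially unavoidable, and that ties between optimal actions change the answer. With ties, logarithmic regret can require polynomially many switches even if every nonzero gap is constant.

Our results are statistical, and we make no claim of computational efficiency. The deployed policies are mixtures of deterministic policies. This is necessary at our level of generality (Section 2.5).

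### 1.1 Related Work

**Logarithmic regret bounds for RL.** Gap-dependent bounds are known for tabular MDPs (Simchowitz and Jamieson, 2019), linear function approximation (He et al., 2021; Zhang, Zheng and Xue, 2026) and bounded eluder dimension (Velegkas et al., 2022). Foster et al. (2020) give upper and lower bounds for contextual bandits through disagreement coefficients. For general classes, Dong and Ma (2023) attain the optimal asymptotic regret, and Wagenmaker and Foster (2023) study when that rate is attainable in finite time. These last two works use the gap between the values of *policies*, which can be arbitrarily small when the gap between *actions* is constant.

**Bandits and RL with limited adaptivity.** Batched bandits were studied by Perchet et al. (2016), Gao et al. (2019) and Ruan et al. (2021). Tabular RL was studied by Bai et al. (2019), Qiao et al. (2022) and Zhang et al. (2022). With general function approximation, logarithmic switching is known under eluder-type conditions (Kong et al., 2021; Velegkas et al., 2022; Zhao et al., 2023). The broadest such framework we know is that of Xiong et al. (2023). They obtain $\tilde O(\sqrt K)$ regret with $O(dH\log K)$ switches under an eluder condition with parameter $d$. In their own settings, specialized algorithms can be sharper than our reduction, and several use deterministic policies. None of them applies to an arbitrary class or transfers the guarantee of an arbitrary algorithm.

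**General model classes.** The decision-estimation coefficient (DEC) of Foster et al. (2021) and Foster, Golowich and Han (2023) characterizes minimax regret up to estimation complexity. The regret lower bound of the latter loses an additive term of order roughly $\sqrt K$, so it says nothing about logarithmic regret. The halving price is a fixed point of the offset DEC under a different localization.

**Techniques.** From the DEC papers we take the ideas of running an algorithm on a reference model, stopping it at a regret budget, and refining in phases. The Hellinger analysis of tempered posteriors is standard (Zhang, 2006; Agarwal and Zhang, 2022), as is the median in a metric space (Hsu and Sabato, 2016). Our lower bounds are in the spirit of pointer chasing (Nisan and Wigderson, 1993).

## 2 Preliminaries

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$ and $x_+=\max\{x,0\}$. The letters $c,C$ denote positive absolute constants. For a function $f$ and a finite measure $p$, we write $f(p)=\int f\,dp$, and $|p|$ is the total mass. Total variation distance is $\mathrm{TV}$. The Hellinger distance $d$ is given by

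$$d^2(P,Q)=\tfrac12\sum_z\big(\sqrt{P(z)}-\sqrt{Q(z)}\big)^2=1-\sum_z\sqrt{P(z)Q(z)}.$$

We write proofs for countable sets of policies and outcomes, whose sizes never enter the bounds. On general spaces, read probabilities as densities and assume that the maps involved are measurable.

### 2.2 Episodic Markov Decision Processes

Let $\Pi$ be a set of policies. A *model* $M$ assigns to each $\pi\in\Pi$ a distribution $M(\pi)$ over outcomes $z$. Each outcome determines a reward $r(z)\in[0,1]$. Define

$$V_M(\pi)=\mathbb E_{z\sim M(\pi)}\,r(z),\qquad g_M(\pi)=\sup_{\pi'}V_M(\pi')-V_M(\pi),\qquad D_{M,M'}(\pi)=d^2\big(M(\pi),M'(\pi)\big).$$

In episode $k$, the learner deploys a distribution $p_k$ on $\Pi$. A fresh policy $\pi_k\sim p_k$ is drawn, and the learner observes $\pi_k$ and $z_k\sim M(\pi_k)$. The regret is

$$\mathrm{Regret}(K)=\sum_{k=1}^K g_M(p_k).$$

Our main example is an MDP with horizon $H$, whose action sets may depend on the state. Then $\Pi$ consists of the deterministic Markov policies, $z$ is the trajectory, and $r(z)$ is its total reward, normalized to $[0,1]$. Put $\mathrm{gap}_h(s,a)=V_h^*(s)-Q_h^*(s,a)$. Telescoping gives the standard identity

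$$g_M(\pi)=\mathbb E^\pi\sum_{h=1}^H\mathrm{gap}_h(s_h,a_h).\tag{1}$$

**Definition 2.1.** Let $\mathrm{gap}_{\min}$ be the infimum of the nonzero gaps. Fix an optimal policy $\pi^*$ that is greedy for $Q^*$, and set

$$\Delta_M=\min\Big\{1,\inf_{h,\,s,\,a\ne\pi_h^*(s)}\mathrm{gap}_h(s,a)\Big\},\qquad \psi_M(t)=\min\{\sqrt t,\,1/\Delta_M\}.$$

Thus $\Delta_M$ agrees with $\mathrm{gap}_{\min}$ when optimal actions are unique, and it is zero when they tie. For classes that do not consist of MDPs on common state and action spaces, such as partially observed problems, we set $\Delta_M=0$.

### 2.3 Model-Based Assumption

Fix $K\ge2$ and $\delta\in(0,1)$.

**Assumption 2.2.** The true model lies in a known class $\mathcal M$. There is a subset $\mathcal M_0\subseteq\mathcal M$ of size $N$ such that every $M\in\mathcal M$ has some $M^\dagger\in\mathcal M_0$ with $\sup_\pi\mathrm{TV}(M(\pi),M^\dagger(\pi))\le\delta/(4K)$.

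We write $L=\lceil\log(6N/\delta)\rceil$ throughout.

The model-based setting of Velegkas et al. is a special case. Their classes $\mathcal F_h$ consist of the maps $(s,a,V)\mapsto\langle P_h(\cdot|s,a),V\rangle$, where $V$ is any function bounded by $H$. Keeping one true model in each nonempty cell of the product of their covers gives $\log N\le\sum_h\log\mathcal N(\mathcal F_h,\delta/(8K))$.

### 2.4 Complexity Measure: Halving Price

**Definition 2.3.** A number $\gamma\ge1$ is *admissible* if the following holds. For every $\varepsilon\in[\gamma/K,1]$, every distribution $q$ on $\Pi$ and every model $\bar M$, not necessarily in $\mathcal M$, there is a distribution $p$ with

$$g_M(p)\le\frac\varepsilon2+\gamma\,D_{M,\bar M}(p)\qquad\text{for all }M\in\mathcal M\text{ with }g_M(q)\le\varepsilon.\tag{2}$$

The *halving price* $\Gamma_K(\mathcal M)$ is the infimum of the admissible numbers.

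Every number larger than an admissible one is admissible. The models in (2) share a near-optimal *policy*, but they need not have similar optimal *values*. This is the difference from the localization of Foster et al. (2021).

### 2.5 Switching Cost

**Definition 2.4.** The switching cost is $N_{\mathrm{switch}}=\sum_{k<K}\mathbf 1[p_{k+1}\ne p_k]$. A *deployment* is a maximal block of episodes with the same $p_k$.

Randomized deployments are also used by Ruan et al. (2021) and Zhang et al. (2022), whereas Velegkas et al. count deterministic policies. A bound of order $\log N$ for all classes requires randomization. In a bandit with $N$ arms of which one pays, deterministic deployments need $N-1$ switches for sublinear regret.

## 3 Overview of the Algorithms and Main Results

The reduction never runs the given algorithm $\mathsf A$ on real data. It has three parts.

- It keeps a simulator of the environment, which it rebuilds only when a tempered posterior has moved by a constant.
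- It runs $\mathsf A$ in the simulator and deploys the mixture of the policies that $\mathsf A$ plays there.
- It cuts off each simulated run when the predicted loss against a baseline policy exceeds a budget. It learns both the baseline and the budget.

### 3.1 An Instance-Wise Reduction

> **Algorithm 1: Lazy Estimator** (episode $k$, baseline $q$)
>
> 1. On $\mathcal M_0$, let $\mu_k(M')\propto\prod_{i<k}\sqrt{M'(\pi_i)(z_i)}$. If all weights vanish, let $\mu_k=\mu_{k-1}$.
> 2. Keep a snapshot $\bar\mu$, initially $\mu_1$. If $\mathrm{TV}(\mu_k,\bar\mu)>1/4$, *refresh* it by setting $\bar\mu\leftarrow\mu_k$.
> 3. For each $\pi$, consider the closed Hellinger balls centered in $\{M'(\pi):M'\in\mathcal M_0\}$ that contain $M'(\pi)$ with probability at least $1/2$ when $M'\sim\bar\mu$. Let $\bar M_k(\pi)$ be the center of a smallest one.
> 4. Let $a_k(\pi)$ be a median of $V_{M'}(q)-V_{M'}(\pi)$ under $M'\sim\bar\mu$.
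> 5. Return $(\bar M_k,a_k)$. All ties are broken by a fixed rule.

> **Algorithm 2: Simulation Routine** (input $\bar M,a,q$, length $t$, budget $b$)
>
> 1. Consider a random run $\tilde\pi_1,\tilde\pi_2,\dots$ of $\mathsf A$ against $\bar M$. It *overspends* if $\sum_{u\le s}a(\tilde\pi_u)_+>b$ for some $s\le t$. Let $\sigma$ be the first such $s$, or $t$ if there is none.
> 2. Let $\nu(\pi)=\frac1t\,\mathbb E\sum_{s\le\sigma}\mathbf 1[\tilde\pi_s=\pi]$.
> 3. Return $p=\frac12\nu+(1-\frac12|\nu|)\,q$ and a flag. The flag is $1$ if the run overspends with probability at least $1/2$, and $0$ otherwise.

Given a distribution and a score, its *lowest $\beta$-part* is obtained by keeping the mass $\beta$ with the smallest scores, splitting ties proportionally, and renormalizing.

> **Algorithm 3: Low Switching Cost Reduction**
>
> Start with $t=b=1$ and any $q$. Repeat the following phase until episode $K$.
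>
> 1. For $m=2\cdot10^6Lt$ episodes, compute $(\bar M_k,a_k)$ by Algorithm 1. Deploy the output $p_k$ of Algorithm 2 on $(\bar M_k,a_k,q,t,b)$, and record the flag.
> 2. If at least half of the flags are $1$, double $b$.
> 3. Otherwise, let $\omega$ be the law of $(k,\pi)$, where $k$ is uniform in the phase and $\pi\sim p_k$. Replace $q$ by the law of $\pi$ in the lowest $\frac1{64}$-part of $\omega$ for the score $a_k(\pi)$. Double $t$.

**Theorem 3.1.** *Let Assumption 2.2 hold, and put $n=\lceil K/L\rceil$. Let $\mathsf A$ be any algorithm, and let $R_M(t)$ be its expected regret on $M$ after $t$ episodes. For every $M\in\mathcal M$, with probability at least $1-\delta$, Algorithm 3 satisfies*

$$N_{\mathrm{switch}}\le 9L+2\log_2K$$

*and*

$$\mathrm{Regret}(K)\le C\,L\log K\,\Big(R_M(n)+\min\Big\{\sqrt n,\frac1{\Delta_M}\Big\}\Big).$$

If $\mathsf A$ has regret at most $B\sqrt t$ with $B\ge1$, the theorem gives $O(B\sqrt{LK}\log K)$ for $K\ge L$. If $\mathsf A$ has logarithmic regret on an MDP with a positive gap $\Delta_M$, the theorem gives regret polylogarithmic in $N$ and $K$ on that MDP.

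*Remark (hard budgets and batches).* Freezing the policy once the switching bound is reached makes that bound hold surely. We can also fix each batch length before the batch starts. Run each deployment in batches of lengths $1,2,4,\dots$, and discard the data that follow a requested switch. Each deployment at most doubles in length. The regret therefore at most doubles, and there are $O((L+\log K)\log K)$ batches.

### 3.2 A Characterization of Logarithmic Regret

**Theorem 3.2.** *Let Assumption 2.2 hold, and let $\Delta=\inf_{M\in\mathcal M}\Delta_M$.*

*(a) There is an algorithm that, for every $M\in\mathcal M$ and with probability at least $1-\delta$, satisfies*

$$\mathrm{Regret}(K)\le C\,\Gamma_K(\mathcal M)\,L\log K,\qquad N_{\mathrm{switch}}\le C(L+\log K).$$

*(b) Every algorithm, however often it switches, satisfies*

$$\sup_{M\in\mathcal M}\mathbb E\,\mathrm{Regret}(K)\ge c\,\Gamma_K(\mathcal M)-\min\{\sqrt K,1/\Delta\}.$$

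Take $\delta=1/K$, and suppose that $\log N$ and $1/\Delta$ are polylogarithmic in $K$. Then the following are equivalent:

- the minimax regret is polylogarithmic;
- the halving price is polylogarithmic;
- polylogarithmic regret is attainable with $O(\log NK)$ switches.

### 3.3 Lower Bounds

In the next theorem, regret means worst-case expected regret over the class after $K$ episodes.

**Theorem 3.3.** *The following hold for all $K$ above an absolute constant.*

*(a) For every $R\in[1,\sqrt K]$, there is a class of at most $K^{15}$ MDPs with $H=2$ and $\mathrm{gap}_{\min}=1/2$ on which some algorithm has regret at most $R$. Every algorithm with at most $\sqrt K$ switches has regret at least $cR^{1/2}K^{1/4}/\sqrt{\log K}$.*

*(b) For every integer $N\in[K^{12},e^{\sqrt K}]$, there are $R\ge\sqrt K$ and a class of at most $N$ MDPs on which some algorithm has regret at most $R$. Every algorithm with at most $\sqrt K$ switches has regret at least $cR\log N/\log K$.*

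*(c) For integers $J\ge1$ and $B\ge2J$, there is a class of $B^J$ MDPs with $\Delta_M=1$ on which some algorithm has regret at most $J$. Every algorithm with fewer than $J$ switches has regret at least $c\min\{K,B/J\}$. The class has only $B$ distinct optimal Q-functions.*

Part (a) with $R=1$ shows that $\Delta_M$ cannot be replaced by $\mathrm{gap}_{\min}$ in Theorem 3.1. With $R=K^{1/2-\alpha}$, it shows that $\sqrt n$ cannot be replaced by a smaller power of $n$. Part (b) shows that the multiplicative loss is optimal up to a factor $O(\log^2K)$.

In part (c), take $K=B$ to be a large fixed power of $J$. It follows that any reduction with polylogarithmic loss needs $\Omega(\log N/\log\log N)$ switches.

*Remark (the model-free setting).* In part (c), take $J=\lceil\sqrt K\rceil$ and $B=K^2$. The optimal Q-functions form a class of size $K^2$, and regret $J$ is attainable. Yet fewer than $J$ switches force linear regret. So Theorem 3.1 is false if $N$ counts optimal value functions instead of models.

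## 4 Proof Sketch of Main Results

We first show that the simulator is rarely rebuilt. The normalizing constant of the tempered posterior, relative to the true likelihood, stays above $1/(2N)$. Its square, multiplied by $5/4$ at every refresh, is dominated at refresh times by a supermartingale. Hence there are $O(L)$ refreshes. Medians tolerate a constant change in the posterior, so the total squared Hellinger error of the frozen simulator is still $O(L)$.

In a phase of length $\Theta(Lt)$, most episodes therefore have error at most $c/t$. In such an episode, a simulated run resembles a real run with probability at least $3/4$. The remaining runs can be arbitrarily bad, and the budget limits their cost.

If most simulated runs overspend, then a realistic run overspends. This certifies that $\mathsf A$ itself has regret of order $b$, up to the additive term, so we can afford to double $b$. Otherwise, many realistic runs reach length $t$. They contain policies with suboptimality of order $R_M(t)/t$, which we use to improve the baseline.

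Estimating values would add an error of order $\sqrt t$ to this argument. We only estimate *differences* of values. When optimal actions are unique, two good policies rarely disagree, and the error falls to order $1/\Delta_M$.

Applied to a single reference model, the same simulation produces the distribution required in (2). This gives Theorem 3.2(b).

For Theorem 3.3(a) and (b), we build a tree in which each observation certifies one edge as safe while revealing almost nothing about the model. An adaptive learner certifies a whole path. A learner with few switches cannot.

## 5 Conclusion

For every model class, logarithmically many switches preserve the regret of any algorithm on each instance, up to logarithmic factors and the term $\min\{\sqrt K,1/\Delta_M\}$. To the same accuracy, the halving price determines when logarithmic regret is possible. Ties between optimal actions can break the compatibility of the two goals. It remains open whether the factor $\log K$ in the regret is needed, and for which classes the reduction can be implemented efficiently.

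## A Proof of Theorem 3.1

Fix the true model $M$ and write $g=g_M$. We state three lemmas and deduce the theorem. The lemmas are proved in Appendix A.1. Put

$$D_k(\pi)=45\,\mathbb E_{M'\sim\mu_k}D_{M,M'}(\pi).$$

**Lemma A.1.** *For any rule that chooses the deployments $p_k$, with probability at least $1-\delta$, Algorithm 1 refreshes at most $9L$ times and $\sum_{k\le K}D_k(p_k)\le45L$.*

Fix a baseline $q$, an integer $t\ge1$, a function $D:\Pi\to[0,\infty)$ and a number $\kappa\ge1$. Write

$$e(\pi)=D(\pi)+D(q)+1/t.$$

We call a pair $(\bar M,a)$ with $|a|\le1$ *$(D,\kappa)$-valid* if, for all $\pi$,

$$D_{M,\bar M}(\pi)\le D(\pi),\qquad |a(\pi)-g(\pi)+g(q)|\le\frac{g(\pi)+g(q)}9+\kappa\,e(\pi).\tag{3}$$

**Lemma A.2.** *For all $k$, $q$ and $t$, the output of Algorithm 1 is $(D_k,1152\,\psi_M(t))$-valid.*

**Lemma A.3.** *Let $(\bar M,a)$ be $(D,\kappa)$-valid, let $b\ge1$, and let $p$ be the output of Algorithm 2. Let $\rho\ge R_M(t)+\kappa$ and $\theta=36\rho/t-\frac89g(q)$. Put $c_0=10^{-4}$.*

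1. *We have $g(p)\le2\big(g(q)+b/t+\kappa/t+\kappa D(p)\big)$.*
2. *If $D(p)\le c_0/t$ and the flag is $1$, then $b\le18\rho$.*
3. *If $D(p)\le c_0/t$ and the flag is $0$, then $p\{\pi:a(\pi)\le\theta\}\ge1/16$.*
4. *If $a(\pi)\le\theta$, then $g(\pi)\le g(q)/4+41\rho/t+2\kappa e(\pi)$.*

*Proof of Theorem 3.1.* Work on the event of Lemma A.1. Let $\kappa_t=1152\,\psi_M(t)$ and $\rho_t=R_M(t)+\kappa_t$. Both are nondecreasing in $t$.

**Phases and switches.** If a phase has $t>1$, an earlier phase of length $10^6Lt$ was completed. So $t\le n$ in every phase. Since $a_k\le1$, a flag can equal $1$ only if $b<t$. Both parameters are powers of two, so $b\le t$ always. Each completed phase doubles one of them, so there are at most $1+2\log_2K$ phases. The deployment changes only at a refresh or at the start of a phase. This proves the switching bound.

**An invariant.** We claim that every phase satisfies

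$$b\le36\rho_t,\qquad t\,g(q)\le180\rho_t.\tag{4}$$

This holds in the first phase. Consider a completed phase in which it holds. Call episode $k$ *accurate* if $D_k(p_k)\le c_0/t$. At most $45Lt/c_0\le m/4$ episodes of the phase are inaccurate.

Suppose $b$ is doubled. Then some accurate episode has flag $1$. Lemmas A.2 and A.3(2) give $2b\le36\rho_t$, so (4) persists.

Suppose instead that $t$ is doubled, and let $q'$ be the new baseline. At least $m/4$ episodes are accurate and have flag $0$. The threshold $\theta$ is the same for all of them, so Lemma A.3(3) gives $\omega\{a_k(\pi)\le\theta\}\ge1/64$. Hence the lowest $\frac1{64}$-part of $\omega$ is supported on pairs with $a_k(\pi)\le\theta$. Its density with respect to $\omega$ is at most $64$. Since $q\le2p_k$ as measures,

$$64\,\mathbb E_\omega\big[D_k(\pi)+D_k(q)\big]\le\frac{64\cdot3\cdot45L}{m}\le\frac1t.$$

Lemma A.3(4) applies in every episode, accurate or not. Averaging it gives $g(q')\le g(q)/4+45\rho_t/t$. Therefore

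$$2t\,g(q')\le90\rho_t+90\rho_t\le180\rho_{2t},$$

and (4) persists.

**Regret.** By Lemma A.3(1) and (4), each phase, complete or not, has regret at most

$$2\Big(\frac mt\big(t\,g(q)+b+\kappa_t\big)+45\kappa_tL\Big)\le CL\rho_t\le CL\rho_n.$$

Summing over the phases completes the proof. ∎

### A.1 Supporting Lemmas: Theorem 3.1

*Proof of Lemma A.1.* Define

$$\ell_k(M')=\prod_{i<k}\sqrt{\frac{M'(\pi_i)(z_i)}{M(\pi_i)(z_i)}},\qquad Z_k=\frac1N\sum_{M'\in\mathcal M_0}\ell_k(M').$$

We exclude three events, each of probability at most $\delta/3$.

**The normalizing constant.** Let $\mathbb P$ and $\mathbb P^\dagger$ be the laws of the transcript under $M$ and $M^\dagger$. Coupling the episodes one at a time gives $\mathrm{TV}(\mathbb P,\mathbb P^\dagger)\le\delta/4$. Let $E$ be the event that $\ell_k(M^\dagger)^2<1/4$ for some $k\le K+1$. Splitting $E$ by the first such $k$ gives $\mathbb P^\dagger(E)\le\mathbb P(E)/4$. Hence $\mathbb P(E)\le\delta/3$. Outside $E$, we have $Z_k\ge1/(2N)$ for all $k\le K+1$.

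**The estimation error.** Given the past, the expectation of $Z_{k+1}$ is $Z_k(1-D_k(p_k)/45)$. Thus $Z_k\exp\big(\sum_{i<k}D_i(p_i)/45\big)$ is a nonnegative supermartingale that starts at $1$. With probability at least $1-\delta/3$, its final value is at most $3/\delta$. Outside $E$, this gives

$$\sum_{k\le K}D_k(p_k)\le45\log(6N/\delta)\le45L.$$

**The refreshes.** Let $k_0=1$, and let $k_1<k_2<\cdots$ be the refresh times. For $k_j\le k\le k_{j+1}$, define

$$Y_{j,k}=\mathbb E_{M'\sim\mu_{k_j}}\frac{\ell_k(M')^2}{\ell_{k_j}(M')^2},\qquad W_k=Y_{j,k}\prod_{i<j}Y_{i,k_{i+1}}.$$

Each $Y_{j,\cdot}$ is a mixture of likelihood ratios that starts at $1$, with weights known at time $k_j$. So $W$ is a nonnegative supermartingale with $W_1=1$. By Ville's maximal inequality, $\sup_kW_k\le3/\delta$ with probability at least $1-\delta/3$.

By the definition of the posterior and the Cauchy–Schwarz inequality,

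$$\frac{Z_{k_j}^2}{Z_{k_{j+1}}^2}\,Y_{j,k_{j+1}}=\mathbb E_{\mu_{k_j}}\Big(\frac{\mu_{k_{j+1}}}{\mu_{k_j}}\Big)^2\ge1+4\,\mathrm{TV}(\mu_{k_{j+1}},\mu_{k_j})^2\ge\frac54.$$

Multiplying over $J$ refreshes gives $W_{k_J}\ge(5/4)^JZ_{k_J}^2\ge(5/4)^J/(4N^2)$. Hence $J\le\log(12N^2/\delta)/\log(5/4)\le9L$. ∎

The next lemma is the only place where the gap is used.

**Lemma A.4.** *For $M'\in\mathcal M$, a policy $\pi$, a distribution $q$ and $t\ge1$,*

$$\big|V_{M'}(q)-V_{M'}(\pi)-g(\pi)+g(q)\big|\le\frac{g(\pi)+g(q)}{36}+288\,\psi_M(t)\Big(D_{M,M'}(\pi)+D_{M,M'}(q)+\frac1t\Big).$$

*Proof.* By averaging, it suffices to treat the case where $q$ is a single policy $\pi'$. Note that $g(\pi)-g(\pi')=V_M(\pi')-V_M(\pi)$.

Let $f$ take values in $[0,1]$. The triangle inequality in $\ell_2$ gives $|\sqrt{\mathbb E_Qf}-\sqrt{\mathbb E_Pf}|\le\sqrt2\,d$, where $d=d(P,Q)$. So for $0<\lambda\le1$,

$$|\mathbb E_Qf-\mathbb E_Pf|\le2\sqrt2\,d\sqrt{\mathbb E_Pf}+2d^2\le\lambda\,\mathbb E_Pf+\frac{4d^2}\lambda.\tag{5}$$

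Apply (5) to both policies with $f=r$ and $\lambda=1/\sqrt t$. This proves the claim with $\sqrt t$ in place of $\psi_M(t)$.

Now suppose $\Delta_M>0$. Let $E$ be the set of trajectories that visit a pair $(h,s)$ with $\pi_h(s)\ne\pi'_h(s)$. In any MDP, a trajectory outside $E$ has the same probability under both policies. So the difference of their values is unchanged if we replace $r$ by $r\mathbf 1_E$. Moreover, $E$ has the same probability $w$ under $M(\pi)$ and $M(\pi')$.

The first pair at which the policies disagree also has the same law under both. At that pair, at least one of the two actions has gap at least $\Delta_M$. By (1),

$$\Delta_Mw\le g(\pi)+g(\pi').$$

Applying (5) twice with $f=r\mathbf 1_E$ bounds the left side of the lemma by

$$2\lambda w+\frac4\lambda\big(D_{M,M'}(\pi)+D_{M,M'}(\pi')\big).$$

Taking $\lambda=\Delta_M/72$ proves the claim with $1/\Delta_M$ in place of $\psi_M(t)$. ∎

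*Proof of Lemma A.2.* After step 2 of Algorithm 1, we have $\mathrm{TV}(\bar\mu,\mu_k)\le1/4$. Fix $\pi$ and let $x=D_k(\pi)/45$. Let $G$ be the set of $M'\in\mathcal M_0$ with $D_{M,M'}(\pi)\le5x$. Markov's inequality gives $\mu_k(G)\ge4/5$, so $\bar\mu(G)>1/2$.

For any $M'\in G$, the ball of radius $2\sqrt{5x}$ around $M'(\pi)$ contains $M''(\pi)$ for all $M''\in G$. So the ball chosen in step 3 has radius at most $2\sqrt{5x}$. It has $\bar\mu$-mass at least $1/2$, so it contains $M'(\pi)$ for some $M'\in G$. Hence $d(\bar M_k(\pi),M(\pi))\le3\sqrt{5x}$. This is the first part of (3).

Because $a_k(\pi)$ is a median, a set of models of $\bar\mu$-mass at least $1/2$ estimates $g(\pi)-g(q)$ with error at least that of $a_k(\pi)$. This set has $\mu_k$-mass at least $1/4$. So the error of $a_k(\pi)$ is at most four times the average error under $\mu_k$. Lemma A.4 now gives the second part of (3). ∎

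**Lemma A.5.** *Let $P$ and $Q$ be the laws of the run in Algorithm 2, stopped at $\sigma$, when outcomes are drawn from $\bar M$ and from $M$ respectively. Let $S=\sum_{s\le\sigma}D_{M,\bar M}(\tilde\pi_s)$. Then every event $E$ satisfies $P(E)\le2Q(E)+230\,\mathbb E_PS$.*

*Proof.* Let $\tilde z_s$ be the simulated outcomes. For $s\le\sigma$, put

$$X_s=\sqrt{\frac{M(\tilde\pi_s)(\tilde z_s)}{\bar M(\tilde\pi_s)(\tilde z_s)}}-1,\qquad d_s^2=D_{M,\bar M}(\tilde\pi_s).$$

Set both to zero for $s>\sigma$. Whether $s\le\sigma$ is known before $\tilde z_s$ is drawn. Under $P$, given the past and $\tilde\pi_s$, the variable $X_s$ has mean $-d_s^2$ and second moment at most $2d_s^2$.

By the inequalities of Chebyshev and Markov, the three quantities $|\sum_s(X_s+d_s^2)|$, $S$ and $\sum_sX_s^2$ are all at most $1/10$, except with probability at most $(200+10+20)\,\mathbb E_PS$. When they are, $|X_s|\le1/2$ for all $s$, and the log-likelihood ratio of $Q$ to $P$ is

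$$2\sum_s\log(1+X_s)\ge2\sum_s(X_s-X_s^2)\ge-0.6>-\log2.$$

The part of $E$ on which this holds has $P$-probability at most $2Q(E)$. ∎

*Proof of Lemma A.3.* Put $u(\pi)=\frac{10}9g(\pi)+\kappa e(\pi)\ge0$. Rearranging (3) gives

$$a(\pi)\le u(\pi)-\tfrac89g(q),\tag{6}$$

$$g(\pi)\le\tfrac98a(\pi)+\tfrac54g(q)+\tfrac98\kappa e(\pi).\tag{7}$$

Part 4 follows by substituting $a(\pi)\le\theta$ into (7).

For part 1, note that $|\nu|\le1$ and $\nu+q\le2p$. Hence $e(\nu)\le2D(p)+1/t$. The stopping rule gives $a_+(\nu)\le(b+1)/t\le2b/t$. Integrate (7) against $\nu$ and use $g(p)\le g(\nu)/2+g(q)$.

Now assume $D(p)\le c_0/t$. Then

$$\mathbb E_P\sum_{s\le\sigma}D(\tilde\pi_s)=tD(\nu)\le2c_0,\qquad tD(q)\le2c_0.$$

Call a run *typical* if $\sum_{s\le\sigma}g(\tilde\pi_s)\le16R_M(t)$ and $\sum_{s\le\sigma}D(\tilde\pi_s)\le1$. Under $Q$, the first condition fails with probability at most $1/16$, by Markov's inequality. By Lemma A.5 and Markov's inequality again, a simulated run is atypical with probability at most

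$$\tfrac18+460c_0+2c_0<\tfrac14.$$

Every typical run satisfies

$$\sum_{s\le\sigma}u(\tilde\pi_s)\le\tfrac{160}9R_M(t)+3\kappa\le18\rho.\tag{8}$$

If the flag is $1$, some typical run overspends. By (6) we have $a_+\le u$, so (8) gives $b\le18\rho$. This is part 2.

If the flag is $0$, then with probability at least $1/4$ the run is typical and has $\sigma=t$. By (8), at least half of the policies in such a run have $u\le36\rho/t$. By (6), these policies have $a\le\theta$. Thus $\nu\{a\le\theta\}\ge1/8$, and part 3 follows from $p\ge\nu/2$. ∎

## B Proof of Theorem 3.2

### B.1 Upper Bound

The number $\gamma=2\Gamma_K(\mathcal M)$ is admissible. Start with $\varepsilon=1$ and any $q$. While $\varepsilon\ge\gamma/K$, run a phase of $m=\lceil180\gamma L/\varepsilon\rceil$ episodes. In episode $k$, deploy a distribution $p_k$, chosen by a fixed rule, that satisfies (2) for $(\varepsilon,q,\bar M_k)$. Here $\bar M_k$ comes from Algorithm 1. At the end of the phase, replace $q$ by the average of the $p_k$ and $\varepsilon$ by $3\varepsilon/4$. If $\varepsilon<\gamma/K$, deploy $q$ for all remaining episodes.

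Work on the event of Lemma A.1. Suppose $g_M(q)\le\varepsilon$ at the start of a phase, as is true initially. By (2) and Lemma A.2, the regret of the phase is at most

$$\frac{m\varepsilon}2+45\gamma L\le\frac{3m\varepsilon}4.$$

So $g_M(q)\le\varepsilon$ also holds after the update. Each phase costs at most $181\gamma L$, and there are at most $1+\log_{4/3}K$ phases. The final deployment costs at most $\gamma$. Switches occur only at refreshes and at the ends of phases. ∎

### B.2 Lower Bound

Let $\mathsf A$ have expected regret at most $R$ on every model in $\mathcal M$. Put

$$\kappa=1152\min\{\sqrt K,1/\Delta\},\qquad\rho=R+\kappa,\qquad\gamma=512\,(6000/c_0+2)\,\rho.$$

It suffices to show that $\gamma$ is admissible. Fix $\varepsilon\in[\gamma/K,1]$, $q$ and $\bar M$. Let $t=\lceil1000\rho/\varepsilon\rceil$, so that $t\le2000\rho/\varepsilon\le K$.

**A score that is valid for all models.** For each $\pi$, choose $M_\pi\in\mathcal M$ that minimizes $D_{M',\bar M}(\pi)+D_{M',\bar M}(q)$ over $M'\in\mathcal M$ up to an additive $1/t$. Set $a(\pi)=V_{M_\pi}(q)-V_{M_\pi}(\pi)$. For every $M\in\mathcal M$, the triangle inequality gives

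$$D_{M,M_\pi}(\pi)+D_{M,M_\pi}(q)\le4\big(D_{M,\bar M}(\pi)+D_{M,\bar M}(q)\big)+2/t.$$

By Lemma A.4, the pair $(\bar M,a)$ is $(D_{M,\bar M},\kappa)$-valid for every true model $M\in\mathcal M$.

**The distribution.** Let $p_0$ be the output of Algorithm 2 with $b=19\rho$. Let $p_1$ be its lowest $\frac1{16}$-part for the score $a$. Put

$$p=\tfrac{31}{32}p_1+\tfrac1{32}p_0,\qquad\text{so that}\qquad\tfrac1{32}p_0\le p\le16p_0.$$

Fix $M\in\mathcal M$ with $g_M(q)\le\varepsilon$, and write $g=g_M$ and $D=D_{M,\bar M}$. Lemma A.3(1) gives

$$g(p_0)\le3\varepsilon+2\kappa D(p_0).\tag{9}$$

*First case: $D(p_0)>c_0/t$.* Then $\varepsilon\le2000\rho D(p_0)/c_0$. By (9),

$$g(p)\le16g(p_0)\le16(6000/c_0+2)\rho D(p_0)\le\gamma D(p).$$

*Second case: $D(p_0)\le c_0/t$.* Since $b>18\rho$, Lemma A.3(2) shows that the flag is $0$. By Lemma A.3(3), $p_1$ is supported on $\{a\le\theta\}$. Also $e(p_1)\le18D(p_0)+1/t\le2/t$. Lemma A.3(4) gives

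$$g(p_1)\le\varepsilon/4+45\rho/t\le0.3\,\varepsilon.$$

By (9), $g(p_0)\le4\varepsilon$. Hence $g(p)\le0.3\,\varepsilon+\varepsilon/8\le\varepsilon/2$.

In both cases (2) holds. ∎

## C Proof of Theorem 3.3

We use two conventions. First, an algorithm obeys its switching budget on every transcript, including impossible ones. This can be arranged by freezing its policy. Second, at the start of each deployment we draw a hidden *list* of $K$ independent policies from the deployed distribution, and reveal them as they are played. Neither convention changes the regret.

The models below have one main action, followed by a reward and an observation. They are MDPs with $H=2$ whose second state is the observation.

### C.1 A Tree of Certificates

Let $J,m\le K$ be integers with $m\ge2$, $J$ even and $J\ge2\sqrt K+2$. Consider a tree of depth $J$. The children of each internal node are divided into $K^4$ *groups* of size $m$. A *pattern* blocks exactly one node in each group. A leaf is *open* if its root path contains no blocked node, and *closed* otherwise.

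The actions are the nodes. Playing an internal node is a *probe*. It returns a uniformly random unblocked child, called the *reply*. Playing a leaf returns only a reward. By following replies from the root, an adaptive learner finds an open leaf after $J$ probes.

In the *null process*, with law $P_0$, a probe returns a uniformly random child. Relative to this process, a reply has likelihood ratio $(1-1/m)^{-1}$ if it is unblocked and $0$ otherwise.

Call a transcript *sparse* if its replies lie in distinct groups and every root-to-leaf path contains at most $J/2$ replies.

**Lemma C.1.** *For an algorithm with at most $\sqrt K$ switches, the transcript is sparse with $P_0$-probability at least $1-2/K$.*

*Proof.* Call a reply *early* if its group contains an earlier reply, or meets the root path of a node in a list drawn so far. Root paths include their endpoints. There are at most $K$ earlier replies and $K^2$ listed nodes. Each excludes at most one group of children of the probed node. So the probability that some reply is early is at most $K(K+K^2)/K^4\le2/K$.

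Suppose no reply is early, and let the reply $y$ be a proper ancestor of the reply $y'$. Then $y$ lies on the root path of the node that was probed to obtain $y'$. That node must have been listed after $y$ was returned, and hence in a later deployment. So the replies on one path come from distinct deployments. There are at most $\sqrt K+1\le J/2$ deployments. ∎

Fix a sparse transcript with $j$ probes, and draw a pattern uniformly. Let $U$ be the event that all replies are unblocked. Given $U$, the groups remain independent, and each non-root node that is not a reply is blocked with probability at least $1/m$. Hence, for every leaf $v$,

$$\Pr(U)=(1-1/m)^j,\qquad\Pr(v\text{ is open}\mid U)\le e^{-J/(2m)}.\tag{10}$$

A small family of patterns behaves in the same way.

**Lemma C.2.** *For $N\ge K^{12}$, there is a multiset of $N$ patterns with the following property. Consider any event stating that at most $K$ given nodes are unblocked and at most $K$ given leaves are closed. Its frequency in the multiset is at least its probability under a uniform pattern minus $N^{-1/3}$.*

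*Proof.* The tree has at most $2K^{5K}$ nodes, so for large $K$ there are at most $e^{K^3}$ such events. Draw $N$ independent uniform patterns. By Hoeffding's inequality, each event violates the bound with probability at most $e^{-2N^{1/3}}\le e^{-2K^4}$. A union bound completes the proof. ∎

### C.2 Proof of Part (a)

Take $N=K^{12}$ patterns from Lemma C.2, with

$$J=2\lceil\sqrt K\rceil+2,\qquad m=\big\lceil JK^{1/4}R^{-1/2}\big\rceil,\qquad\eta=\frac RJ,\qquad\varepsilon=\frac1{10\sqrt{K\log K}}.$$

For large $K$, we have $J\le m\le K/2$ and $\eta\le1/2$. Rewards are Bernoulli and independent of the replies. Their mean is $\frac12-\eta$ for a probe, $\frac12$ for an open leaf and $\frac12-\varepsilon$ for a closed leaf. The adaptive learner has regret $J\eta=R$. In the null process, probes have the same rewards and all leaves have mean $\frac12$.

**The lower bound.** Stop at the $m$-th probe or at episode $K$, whichever comes first. For a pattern $\xi$, let $X_\xi\le K$ be the total suboptimality of the actions played until then. Let $\Lambda_\xi$ be the likelihood ratio of the rewards until then, relative to the null process.

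Under $P_0$, each increment of $\log\Lambda_\xi$ has conditional mean at least $-4\varepsilon^2$ and lies in an interval of length $5\varepsilon$. Since $4\varepsilon^2K\le\log2-\frac12$, the Azuma–Hoeffding inequality gives

$$P_0(\Lambda_\xi<1/2)\le\exp\Big(-\frac1{50\varepsilon^2K}\Big)=K^{-2}.$$

The full likelihood ratio is at least $\mathbf 1_U\Lambda_\xi$. So the expected regret under $\xi$ is at least

$$\tfrac12\,\mathbb E_0[\mathbf 1_UX_\xi]-1/K.\tag{11}$$

Fix a sparse stopped transcript. By (10) and Lemma C.2, the event $U$ has frequency at least $\frac14-K^{-4}\ge\frac15$ among our patterns. For each leaf $v$, the event that $U$ holds and $v$ is closed has frequency at least

$$\tfrac14\big(1-e^{-J/(2m)}\big)-K^{-4}\ge\frac J{20m}.$$

The transcript contains either $m$ probes or at least $K/2$ leaf plays. The average of $\mathbf 1_UX_\xi$ over our patterns is therefore at least

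$$\min\Big\{\frac{m\eta}5,\ \frac{\varepsilon KJ}{40m}\Big\}\ge\frac{R^{1/2}K^{1/4}}{800\sqrt{\log K}}.$$

Together with (11) and Lemma C.1, this gives the stated lower bound.

**Making the nonzero gaps constant.** Add to each model a secret $w\in[K^3]$. Let the second state record the first action, the reply if there is one, and an independent *mark*. The mark is present with probability $\eta$ after a probe and $\varepsilon$ after a leaf.

In a marked state, the learner guesses $w$. A correct guess pays $1$, unless the first action was an open leaf. All other second-step rewards are zero. Every first action now has optimal Q-value exactly $\frac12$, and every second-step gap is $0$ or $1$. The class has at most $K^{15}$ models, and the adaptive learner still has regret at most $R$.

Compare this process with the one in which guesses never pay. The two agree until the first correct guess. For uniform $w$, such a guess occurs within $K$ episodes with probability at most $K^{-2}$. So guesses increase the average total reward by at most $2/K$.

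When guesses never pay, the marks and guesses can be simulated by the learner, and the lower bound above applies. Finally, halve all rewards. Total rewards then lie in $[0,1]$ and $\mathrm{gap}_{\min}=1/2$. ∎

### C.3 Proof of Part (b)

Take $N$ patterns from Lemma C.2, with $m=\lceil\sqrt K\rceil$ and $R=J=2\lceil m\log(2K)\rceil$. Open leaves pay $1$ and all other actions pay $0$. The adaptive learner has regret $R$. In the null process, all rewards are zero.

Let $n=\lfloor m\log N/8\rfloor\le K$. Then $(1-1/m)^n\ge e^{-2n/m}\ge N^{-1/4}$. Fix a sparse null transcript of length $n$ with $j$ probes. By (10) and a union bound, given $U$, all the leaves played are closed with probability at least $1/2$.

By Lemma C.2, the likelihood ratio of this transcript, averaged over our patterns, is at least

$$(1-1/m)^{-j}\Big(\tfrac12(1-1/m)^j-N^{-1/3}\Big)\ge\tfrac12-N^{-1/12}\ge\tfrac14.$$

By Lemma C.1, the learner therefore earns nothing in the first $n$ episodes with average probability at least $1/8$. The optimal value is $1$, so the average regret is at least $n/8\ge cR\log N/\log K$. ∎

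### C.4 Proof of Part (c)

A model is a sequence of keys $(x_1,\dots,x_J)\in[B]^J$. The actions are a start action and the pairs $(j,x)\in[J]\times[B]$. The start action reveals $x_1$. For $j<J$, the action $(j,x_j)$ reveals $x_{j+1}$. The action $(J,x_J)$ pays $1$. There are no other rewards or observations, and second states have a single action.

Thus $\Delta_M=1$, the optimal Q-function depends only on $x_J$, and following the keys gives regret at most $J$.

Draw the keys uniformly, and consider an algorithm with at most $J$ deployments. Call a play in deployment $i$ *lucky* if it equals $(j,x_j)$ for some $j\ge i$. Consider the modified process that treats lucky plays as wrong guesses. It agrees with the real process until the first lucky play.

In the modified process, the distribution deployed at the start of deployment $i$ is independent of $(x_j)_{j\ge i}$. So each entry of its list is lucky with probability at most $1/B$. Let $n=\min\{K,\lfloor B/(2J)\rfloor\}$. A lucky play occurs in the first $n$ episodes with probability at most $Jn/B\le1/2$.

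Only lucky plays can earn a reward. The average regret is therefore at least $n/2\ge c\min\{K,B/J\}$. ∎
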